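# THE PARZEN ESTIMATOR, THE BAUM WELCH ALGORITHM AND DIAGONAL BALANCING: HOW MUCH LIKELIHOOD CAN TRAINING GAIN?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel density estimator can be trained by choosing its weights to maximize the likelihood of its own sample. We ask by what factor, per observation, this can improve on equal weights. For a Gaussian kernel of any fixed bandwidth on $R^d$, the supremum of this factor over all finite data sets lies between $\frac{\sqrt{15}}4(4/3)^{d/2}$ and $(4/3)^{d/2}$, and is asymptotic to the lower value as $d\to\infty$. The same holds for the further gain from freeing the centers, whose supremum equals the best constant in the weak maximum principle for Gaussian potentials. For samples of a given size we determine the largest gain from training the Gaussian weights to within a factor of five. For every bounded, continuous, everywhere positive reproducing kernel, we also find the best constant comparing maximum likelihood with the value given by diagonal balancing of the kernel matrix.

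## BACKGROUND

### 1. Field of the Paper

This paper concerns nonparametric density estimation and, in particular, inequalities between the likelihoods of kernel estimators that hold for arbitrary data.

### 2. Background Description

Three ways of weighting kernels centered at the observations are compared in C. A. Micchelli and P. A. Olsen, "Penalized maximum likelihood estimation methods, the Baum Welch algorithm and diagonal balancing of symmetric matrices for the training of acoustic models in speech recognition," U.S. Patent 6,374,216, 2002. The Parzen estimator uses equal weights. The Baum Welch estimator uses the weights of greatest likelihood. The penalized likelihood estimator uses the weights that scale the kernel matrix to a doubly stochastic matrix. Their comparison is graphical and confined to scalar data, and it suggests that the Baum Welch estimator follows the sample more closely than the Parzen estimator does. We ask how much more closely it can follow the sample, as measured by the likelihood it maximizes.

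Mixtures centered at the data reappear in D. Lashkari and P. Golland, "Convex clustering with exemplar-based models," *Advances in Neural Information Processing Systems* 20, 2007. For mixtures with free centers, see B. G. Lindsay, "The geometry of mixture likelihoods: a general theory," *Ann. Statist.* 11, pp. 86–94, 1983. Recent work studies their risk and sparsity for random samples, see S. Saha and A. Guntuboyina, arXiv:1712.02009; Y. Han, Y. Shen and Y. Wu, arXiv:2610.40566. We have not found a worst case comparison of their likelihood with that of the Parzen estimator.

## SUMMARY OF THE RESULTS

Throughout, $k$ is a bounded, continuous, everywhere positive function on $R^d\times R^d$ which is the reproducing kernel of a Hilbert space $H$. We write $\|\cdot\|$ for the norm of $H$ and $|\cdot|$ for the Euclidean norm. A *data set* is a finite list $x^1,\dots,x^n\in R^d$, with repetitions allowed. We put $Z_n=\{1,\dots,n\}$ and $K=\{k(x^i,x^j)\}_{i,j\in Z_n}$. The likelihood per observation of a function $f\ge0$ is

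$$L(f)=\Big(\prod_{i\in Z_n}f(x^i)\Big)^{1/n}.$$

A *mixture* is a finite convex combination of functions $k(\cdot,y)$, and the points $y$ are its centers. We compare four numbers.

- $L_P$ is the value of $L$ at the Parzen estimator $n^{-1}\sum_i k(\cdot,x^i)$.
- $L_B$ is the maximum of $L$ over mixtures centered at data points. A maximizer is a Baum Welch estimator.
- $L_M$ is the supremum of $L$ over all mixtures.
- $L_D=n^{-1}(c_1\cdots c_n)^{-2/n}$, where $c$ is the positive vector with $c_i(Kc)_i=1$ for $i\in Z_n$.

The vector $c$ exists and is unique, see R. Sinkhorn, *Ann. Math. Statist.* 35, pp. 876–79, 1964. With the first two suprema taken over all data sets, define

$$\Gamma(k)=\sup\frac{L_B}{L_P},\qquad \Lambda(k)=\sup\frac{L_M}{L_B},$$

$$C(k)=\sup_{y\in R^d}\ \inf\big\{\|g\|^2: g\in H,\ g\ge\sqrt{k(\cdot,y)}\big\},$$

where $\inf\emptyset=\infty$. These constants do not change when $k$ is multiplied by a positive number. Theorem 1 states that

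$$L_D\le L_P\le L_B\le L_M\le C(k)\,L_D, \tag{1}$$

and that $C(k)$ is best possible. Theorem 2 identifies $\Lambda(k)$ as the best constant in the weak maximum principle and shows that $\Lambda(k)\le\Gamma(k)\le e\Lambda(k)$.

For $k(x,y)=e^{-|x-y|^2/2}$ we denote the three constants by $\Gamma_d,\Lambda_d,C_d$. A linear change of variables shows that every other bandwidth or covariance gives the same values. Our main result, Theorem 3, is

$$\frac{\sqrt{15}}4\Big(\frac43\Big)^{d/2}\le\Lambda_d\le\Gamma_d\le C_d=\Big(\frac43\Big)^{d/2},\qquad \lim_{d\to\infty}\frac{\Gamma_d}{C_d}=\frac{\sqrt{15}}4. \tag{2}$$

Since $\sqrt{15}/4=0.968\ldots$, this locates both gains to within 3.3 percent in every dimension. Theorem 4 treats samples of a given size.

Two classical estimates are close to these questions. The covering lemma of kernel regression bounds the integral (4) below by a constant obtained from a covering of $R^d$, see L. Devroye and A. Krzyżak, "An equivalence theorem for $L_1$ convergence of the kernel regression estimate," *J. Statist. Plann. Inference* 23, pp. 71–82, 1989. It implies that $\Gamma_d$ is finite, and Theorem 1 gives its exact constant for our class of kernels. The weak maximum principle for radially decreasing kernels is usually proved by covering $R^d$ with cones, which gives a constant of order at least $2^d$, see D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996, Section 2.6. For the Gaussian, (2) gives the exact asymptotics of the best constant.

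If the numerators in (4) and (5) below are replaced by 1, the two resulting suprema coincide, see T. Leinster and M. Meckes, "Maximizing diversity in biology and beyond," *Entropy* 18, 88, 2016. By (2), this coincidence fails in our problem. Also, $-\log L_D$ is the entropic cost of transporting the sample to itself, cf. J. Feydy et al., arXiv:1810.08278. A Gaussian extremal inequality for such self-couplings, related to the Gaussian case of the last inequality in (1), appears in J. Zou, J. Chen, A. Özgür and J. Wang, arXiv:2610.25041.

## DETAILED DESCRIPTION

### Penalized Likelihood and Diagonal Balancing

For a finite signed measure $\lambda$, write $k\lambda(x)=\int k(x,z)\,d\lambda(z)$. Then $k\lambda\in H$, and $\langle g,k\lambda\rangle=\int g\,d\lambda$ for $g\in H$. If $\mu$ is the empirical measure of the data, then $k\mu$ is the Parzen estimator. We start from a form of Schur's test.

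**Lemma 1:** Let $\mu\ne0$ be a finite positive measure, $\phi$ a bounded measurable function, and $g\in H$. Then

$$\|k(\phi\mu)\|^2\le\int\phi^2\,k\mu\,d\mu,\qquad \int\frac{g^2}{k\mu}\,d\mu\le\|g\|^2 .$$

**Proof:** For the first inequality, integrate $2\phi(x)\phi(z)\le\phi(x)^2+\phi(z)^2$ against $k(x,z)\,d\mu(x)\,d\mu(z)$. For the second, let $A$ be a ball and take $\phi=1_A\,g/k\mu$. The number $I=\int_A g^2/k\mu\,d\mu$ satisfies

$$I=\langle g,k(\phi\mu)\rangle\le\|g\|\sqrt I .$$

Now let $A$ increase to $R^d$. ∎

Choosing $\mu=\sum_i c_i\delta_{x^i}$, where $c$ is the balancing vector, gives

$$\sum_{i\in Z_n}c_i^2\,g(x^i)^2\le\|g\|^2. \tag{3}$$

By the arithmetic geometric inequality, $L(g^2)\le L_D\|g\|^2$. Equality holds for $g=\sum_i c_ik(\cdot,x^i)$, since then $g(x^i)=1/c_i$ and $\|g\|^2=n$. Hence

$$L_D=\max\{L(g^2):\|g\|=1\}.$$

Equivalently, the penalized likelihood $\prod_i|f(x^i)|\,e^{-\|f\|^2/2}$ has maximum $(nL_D/e)^{n/2}$ on $H$. This is the link between penalized likelihood and balancing found by Micchelli and Olsen, cited above.

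**Theorem 1:** The inequalities (1) hold for every data set, and $\sup L_B/L_D=C(k)$. Moreover, with the supremum taken over probability measures $\mu$ and points $y$,

$$\sup_{\mu,y}\int\frac{k(x,y)}{k\mu(x)}\,d\mu(x)=C(k). \tag{4}$$

**Proof:** Let $\mu$ be the empirical measure and $\|g\|=1$. Then $L(g^2)/L_P\le\int g^2/k\mu\,d\mu\le1$, so $L_D\le L_P$. The next two inequalities in (1) follow from the definitions.

Applying (3) to majorants of $\sqrt{k(\cdot,y)}$ gives $\sum_i c_i^2k(x^i,y)\le C(k)$ for every $y$. Thus $\sum_i c_i^2f(x^i)\le C(k)$ for every mixture $f$, and the arithmetic geometric inequality gives $L(f)\le C(k)L_D$. In the same way, Lemma 1 bounds the left side of (4) by $C(k)$.

For sharpness, fix $y$ and put $a=k(\cdot,y)$. For a finite nonempty set $F$, let $g_F$ be the element of least norm satisfying $g\ge\sqrt a$ on $F$. By Lagrange multipliers, $g_F=k\lambda$, where $\lambda\ge0$ is carried by points of $F$ at which $g_F=\sqrt a$. Closed balls of $H$ are weakly compact, so the finite intersection property gives

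$$\sup_F\|g_F\|^2=\inf\{\|g\|^2:g\ge\sqrt a\text{ on }R^d\}.$$

Fix $F$ and set $N=\|g_F\|^2$. Then $\int a/k\lambda\,d\lambda=\int g_F\,d\lambda=N$. Normalizing $\lambda$ does not change the first integral, so (4) follows.

Next consider the probability measure $\mu=g_F\lambda/N$. For $\|g\|=1$, Lemma 1 gives

$$\int\frac{g^2}{a}\,d\mu=\frac1N\int\frac{g^2}{k\lambda}\,d\lambda\le\frac1N .$$

Take data sets in $F\cup\{y\}$, each containing $y$, whose empirical measures converge to $\mu$. On this finite set the functions $g^2/a$ with $\|g\|=1$ are uniformly bounded. Therefore $L(g^2)/L(a)\le1/N+o(1)$ uniformly in $g$. Since $L(a)\le L_B$, we obtain $\liminf L_B/L_D\ge N$. Taking the supremum over $F$ and $y$ finishes the proof. ∎

**Remark:** Suppose that $\sqrt a=k\lambda$ for a finite positive measure $\lambda$. Every $g\ge\sqrt a$ in $H$ then satisfies $\langle g,\sqrt a\rangle=\int g\,d\lambda\ge\|\sqrt a\|^2$. So the infimum in the definition of $C(k)$ equals $\|\sqrt a\|^2=\int\sqrt a\,d\lambda$.

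### Maximum Likelihood and the Maximum Principle

In the worst case it suffices to compare the Parzen estimator with a single kernel. To see this, we split the data among the components of a mixture, as a Baum Welch step does.

**Lemma 2:** With the last supremum taken over finitely supported probability measures $\mu$ and points $y$,

$$\Gamma(k)=\sup\frac{L_M}{L_P}=\sup_{\mu,y}\ \exp\int\log\frac{k(x,y)}{k\mu(x)}\,d\mu(x). \tag{5}$$

**Proof:** The first quantity is at most the second. The third is at most the first, because $\mu$ is a limit of empirical measures of data sets in $\operatorname{supp}\mu\cup\{y\}$ that contain $y$.

It remains to bound the second by the third. Let $\mu$ be an empirical measure and let $f=\sum_j\nu_ja_j$ be a mixture, with $\nu_j>0$ and $a_j=k(\cdot,y^j)$. Put

$$p_j=\int\frac{\nu_ja_j}{f}\,d\mu,\qquad \theta_j=\frac{\nu_ja_j}{p_jf},\qquad \mu_j=\theta_j\mu .$$

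Each $\mu_j$ is a probability measure, $\mu=\sum_jp_j\mu_j$, and

$$\log\frac f{k\mu}=\log\frac{a_j}{k\mu_j}+\log\frac{\nu_j}{p_j}+\log\frac{k\mu_j}{\theta_j\,k\mu}.$$

Integrate against $p_j\mu_j$ and sum over $j$. By Jensen's inequality, the second terms contribute at most $\log\sum_j\nu_j=0$, and the third terms contribute at most

$$\log\sum_jp_j\int\frac{k\mu_j}{k\mu}\,d\mu=0 .$$

Hence $\log(L(f)/L_P)\le\max_j\int\log(a_j/k\mu_j)\,d\mu_j$. ∎

We say that $k$ satisfies the *weak maximum principle with constant $W$* if every finitely supported positive measure $\lambda$ with $k\lambda\le1$ on its support has $k\lambda\le W$ on $R^d$. By continuity, allowing all compactly supported measures gives the same notion.

**Theorem 2:** The least such $W\in[1,\infty]$ is $\Lambda(k)$. Moreover,

$$\Lambda(k)\le\Gamma(k)\le\min\{e\Lambda(k),\,C(k)\}.$$

**Proof:** Let $W$ be the least constant. Let $\mu$ be an empirical measure, $f$ its Baum Welch estimator, and $\lambda=\mu/f$. Differentiating the log likelihood from $f$ toward $k(\cdot,x^j)$ gives $k\lambda(x^j)\le1$ for every $j$. Thus $k\lambda\le W$ everywhere. For any mixture $k\nu$,

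$$\frac{L(k\nu)}{L_B}\le\int\frac{k\nu}{f}\,d\mu=\int k\lambda\,d\nu\le W .$$

Conversely, suppose that $\lambda\neq0$ is finitely supported, with $k\lambda\le1$ on its support. Fix $y$ and put $a=k(\cdot,y)$. After an arbitrarily small decrease of the masses of $\lambda$, the masses of $a\lambda$ are rational. With $N=k\lambda(y)$, the measure $\mu=a\lambda/N$ is then the empirical measure of a data set. Its Baum Welch estimator $k\nu$ has $\nu$ carried by the support of $\lambda$, so

$$\frac{L_B}{L_M}\le\frac{L(k\nu)}{L(a)}\le\int\frac{k\nu}{a}\,d\mu=\frac1N\int k\lambda\,d\nu\le\frac1N .$$

This proves $\Lambda(k)=W$.

The bounds $\Lambda(k)\le\Gamma(k)\le C(k)$ follow from (1) and (5). For the remaining bound we use a standard weak type argument, cf. S. Quinn and I. E. Verbitsky, "A sublinear version of Schur's lemma and elliptic PDE," arXiv:1702.02682, Lemma 5.10.

Let $\mu$ and $y$ be as in (5), put $a=k(\cdot,y)$, and let $t>0$. Suppose that $F=\{x\in\operatorname{supp}\mu: a(x)\ge t\,k\mu(x)\}$ is nonempty. The element of least norm that is at least 1 on $F$ has the form $k\lambda$, where $\lambda\ge0$ is carried by points of $F$ at which $k\lambda=1$. Consequently,

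$$\mu(F)\le\int k\lambda\,d\mu=\int k\mu\,d\lambda\le\frac{k\lambda(y)}t\le\frac Wt .$$

It follows that $\int\log(a/k\mu)\,d\mu\le\log W+\int_0^\infty e^{-u}du=\log W+1$. Now apply (5). ∎

### The Gaussian Kernel

In this section and the next, $k(x,y)=e^{-|x-y|^2/2}$ and $a=k(\cdot,0)$. For $0<\alpha\le1$ we have $a^\alpha=k\lambda$, where $\lambda$ is $\alpha^{-d/2}$ times the centered normal law with covariance $(\alpha^{-1}-1)I$. Therefore

$$\|a^\alpha\|^2=\int a^\alpha\,d\lambda=\big(\alpha(2-\alpha)\big)^{-d/2}. \tag{6}$$

The Remark, with $\alpha=1/2$, gives $C_d=(4/3)^{d/2}$.

**Theorem 3:** For the Gaussian kernel and every $d\ge1$,

$$\frac{\sqrt{15}}4\,C_d\le\Lambda_d\le\Gamma_d\le C_d .$$

As $d\to\infty$, both $\Lambda_d/C_d$ and $\Gamma_d/C_d$ tend to $\sqrt{15}/4$.

The lower bound comes from data on a sphere. For the limit, we show that nearly extremal data concentrate near a sphere. Each part needs a lemma.

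Let $\sigma_r$ be the uniform probability measure on the sphere $|x|=r$, and put $\Psi(s)=\int e^{sx_1}d\sigma_1(x)$. Then

$$k\sigma_r(x)=e^{-(|x|^2+r^2)/2}\,\Psi(r|x|),\qquad \|k\sigma_r\|^2=e^{-r^2}\Psi(r^2). \tag{7}$$

For $s\ge0$, define $\tau\in[0,1)$ and $A(s)$ by

$$s=\frac{d\,\tau}{1-\tau^2},\qquad A(s)=\frac{e^{s\tau}(1-\tau^2)^{d/2}}{\sqrt{1-\tau^4}} .$$

Thus $s=2d/3$ corresponds to $\tau=1/2$. The function $A$ is an approximation of Debye type to the normalized Bessel function $\Psi$. We compare them by the familiar Riccati method.

**Lemma 3:** For $0\le s\le2d/3$ we have $\Psi(s)\le A(s)$. As $d\to\infty$, uniformly for $0\le s\le d$, we have $\Psi/A\to1$ and $\Psi'/\Psi-\tau\to0$.

**Proof:** Since $\Psi''+(d-1)\Psi'/s=\Psi$, the function $u=\Psi'/\Psi\ge0$ satisfies

$$u'+u^2+\frac{d-1}{s}u=1,\qquad u(0)=0 .$$

Direct differentiation gives

$$\tau'=\frac{(1-\tau^2)^2}{d(1+\tau^2)},\qquad U:=\frac{A'}A=\tau+\frac{2\tau^3(1-\tau^2)}{d(1+\tau^2)^2}.$$

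On substituting $U$ into the equation for $u$, the terms of order $1$ and $1/d$ cancel, leaving

$$Q:=U'+U^2+\frac{d-1}{s}U-1=\frac{4\tau^2(1-\tau^2)^2(1-4\tau^2)}{d^2(1+\tau^2)^4}.$$

Subtracting the two equations and using $U(0)=0$, we find

$$U(s)-u(s)=\int_0^s\Big(\frac ts\Big)^{d-1}\exp\Big(-\int_t^s(U+u)\Big)\,Q(t)\,dt .$$

We have $Q\ge0$ for $\tau\le1/2$, and $A(0)=\Psi(0)=1$. This gives the first assertion. Also $|Q|\le12/d^2$, so $|U-u|\le12/d^2$ on $[0,d]$. Hence $|\log(A/\Psi)|\le12/d$ there. Since $|U-\tau|\le2/d$, the remaining assertion follows. ∎

The logarithm of the numerator of $A$ has derivative $\tau$. Hence $e^{s/2}$ divided by that numerator is largest at $\tau=1/2$, and

$$\frac{e^{s/2}}{A(s)}\le\sqrt{1-\tau^4}\;C_d,\qquad\text{with equality at }s=2d/3. \tag{8}$$

The next lemma says that two potentials of positive measures which both correlate with $\sqrt a$ cannot be nearly orthogonal. The bound does not depend on $d$. Its proof combines Föllmer's drift with semiconvexity, a technique taken from R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Math. J.* 167, pp. 969–93, 2018, and J. Lehec, "Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup," *Ann. Fac. Sci. Toulouse Math.* 25, pp. 191–204, 2016.

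**Lemma 4:** Let $\psi_1,\psi_2$ be nonzero, finitely supported positive measures with $\|k\psi_i\|\le1$. Put $m_i=C_d^{-1/2}\int\sqrt a\,d\psi_i$. Then

$$\langle k\psi_1,k\psi_2\rangle\ge(m_1m_2)^5 .$$

**Proof:** Let $\gamma$ be the standard normal law on $R^d$, and put

$$\varphi_x(w)=3^{d/4}\exp\big(\sqrt3\,x^Tw-|x|^2-|w|^2/2\big).$$

Gaussian integration gives $\int\varphi_x\varphi_z\,d\gamma=k(x,z)$ and $\int\varphi_x\,d\gamma=C_d^{-1/2}\sqrt{a(x)}$. The functions $f_i=\int\varphi_x\,d\psi_i(x)$ therefore satisfy

$$\int f_i\,d\gamma=m_i,\qquad\int f_i^2\,d\gamma\le1,\qquad\int f_1f_2\,d\gamma=\langle k\psi_1,k\psi_2\rangle .$$

Fix $i$, and put $h=f_i/m_i$ and $J=\int h\log h\,d\gamma$. We claim that

$$\int\log h\,d\gamma\ge-2J. \tag{9}$$

Let $X_t$, $0\le t\le1$, be a standard Brownian motion. Put $h_t(w)=\mathbb E\,h(w+X_{1-t})$ and $v_t=\nabla\log h_t(X_t)$. The function $h_t$ is a finite positive combination of Gaussians with fixed centers and covariance $(2-t)I$. Thus $h$ and $\nabla h$ are bounded, and $|v_t|\le|X_t|+\text{const}$. These bounds justify the expectations below.

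Let $\mathbb Q$ be the probability measure with density $h(X_1)$. Its density process is $h_t(X_t)$. By Girsanov's theorem, $B_t=X_t-\int_0^tv_s\,ds$ is a Brownian motion under $\mathbb Q$. Itô's formula gives

$$\log h(X_1)=\int_0^1v_t^T\,dB_t+\frac12\int_0^1|v_t|^2dt,$$

so $\mathbb E_{\mathbb Q}\int_0^1|v_t|^2dt=2J$.

The process $h_t(X_t)v_t=\nabla h_t(X_t)$ is the conditional expectation of $\nabla h(X_1)$ under the original measure. Hence $v_t$ is a martingale under $\mathbb Q$. For $V=\int_0^1v_t\,dt$ it follows that

$$\mathbb E_{\mathbb Q}\,v_1^TV=2J,\qquad \mathbb E_{\mathbb Q}|V|^2\le2J .$$

The function $\log h(w)+|w|^2/2$ is convex, and $B_1=X_1-V$. Therefore

$$\log h(B_1)\ge\log h(X_1)-v_1^TV-\tfrac12|V|^2 .$$

Taking expectations under $\mathbb Q$ gives $\int\log h\,d\gamma\ge J-2J-J$, which is (9).

By Jensen's inequality, $J\le\log\int h^2d\gamma\le-2\log m_i$. So (9) gives $\int\log f_i\,d\gamma\ge5\log m_i$. Finally,

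$$\int f_1f_2\,d\gamma\ge\exp\int(\log f_1+\log f_2)\,d\gamma\ge(m_1m_2)^5 .\qquad∎$$

**Proof of Theorem 3:** Approximate $\sigma_r$ weakly by finitely supported probability measures on the same sphere. Their potentials converge uniformly on compact sets. By Theorem 2, $\Lambda_d$ is at least the ratio of $k\sigma_r(0)$ to the value of $k\sigma_r$ on the sphere. By (7), this means

$$\Lambda_d\ge e^{s/2}/\Psi(s),\qquad s\ge0. \tag{10}$$

Take $s=2d/3$. Lemma 3 and (8) give $\Lambda_d\ge(\sqrt{15}/4)C_d$. The other inequalities are contained in Theorem 2.

It remains to show that $\limsup\Gamma_d/C_d\le\sqrt{15}/4$. By Lemma 2 and translation invariance, for each $d$ there is a finitely supported probability measure $\mu$ such that $\rho=a/(C_d\,k\mu)$ satisfies

$$\int\log\rho\,d\mu\ge\log\frac{\Gamma_d}{C_d}-\frac1{2d}\ge-1,\qquad \int\rho\,d\mu\le1. \tag{11}$$

The last inequality comes from (4).

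Fix $0<\varepsilon<1/6$. By (11), the nonnegative function $\rho-1-\log\rho$ has integral at most 1. Hence there is a $\beta>1$, depending only on $\varepsilon$, such that

$$G=\{x\in\operatorname{supp}\mu:\beta^{-1}\le\rho(x)\le\beta\}$$

has measure at least $1-\varepsilon$.

*Step 1: Most of the mass lies in a thin shell.* Let $s$ be the least number for which $G_1=G\cap\{|x|^2\le s\}$ has measure at least $\varepsilon$. Let $s'$ be the greatest number for which $G_2=G\cap\{|x|^2\ge s'\}$ has measure at least $\varepsilon$. Then

$$E=G\cap\{s\le|x|^2\le s'\}$$

has measure at least $1-3\varepsilon>1/2$. In particular, $s\le s'$.

Put $\psi_i=1_{G_i}(k\mu)^{-1/2}\mu$. Lemma 1 gives $\|k\psi_i\|\le1$, and

$$m_i=\int_{G_i}\sqrt\rho\,d\mu\ge\varepsilon\beta^{-1/2}.$$

For $x\in G_1$ and $z\in G_2$ we have

$$\frac{k\mu(z)}{k\mu(x)}=\frac{a(z)\rho(x)}{a(x)\rho(z)}\le\beta^2e^{-(s'-s)/2}.$$

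Together with Lemma 4, this yields

$$\Big(\frac{\varepsilon^2}{\beta}\Big)^5\le\int_{G_2}\int_{G_1}\frac{k(x,z)}{k\mu(z)}\sqrt{\frac{k\mu(z)}{k\mu(x)}}\;d\mu(x)\,d\mu(z)\le\beta e^{-(s'-s)/4}.$$

Thus $s'-s\le\Delta:=4\log(\beta^6\varepsilon^{-10})$, which is independent of $d$.

*Step 2: The shell satisfies $s/d\to2/3$.* Apply Lemma 1 to $g=a^\alpha$, where $0<\alpha<1$. Keeping only the integral over $E$ and using (6), we get

$$\frac1{2\beta}\,e^{(1/2-\alpha)s-\Delta/2}\le\int_E\rho(x)\,e^{(1/2-\alpha)|x|^2}d\mu(x)\le\Big(\tfrac43\alpha(2-\alpha)\Big)^{-d/2}.$$

The choice $\alpha=1/4$ shows that $s/d$ is bounded. Every limit point $\xi$ of $s/d$ satisfies

$$(\tfrac12-\alpha)\,\xi\le-\tfrac12\log\big(\tfrac43\alpha(2-\alpha)\big),\qquad0<\alpha<1 .$$

Both sides vanish at $\alpha=1/2$, so their derivatives agree there. This gives $\xi=2/3$.

*Step 3: On the shell, a spherical potential gives a better bound than $\sqrt a$.* Put $r=\sqrt s$. By Step 2 and Lemma 3, $\Psi'/\Psi\to1/2$ uniformly on $[s,s+\Delta]$. Uniformly for $x\in E$ we also have $r|x|-s=\frac12(|x|^2-s)+o(1)$. Therefore

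$$\Psi(r|x|)=\Psi(s)\,e^{(|x|^2-s)/4+o(1)},$$

and (7) gives

$$k\sigma_r(x)^2=(1+o(1))\,a(x)\,e^{-3s/2}\,\Psi(s)^2 .$$

Apply Lemma 1 to $g=k\sigma_r$, whose squared norm is $e^{-s}\Psi(s)$. Using Lemma 3, (8) and $\tau\to1/2$, we obtain

$$\int_E\rho\,d\mu\le(1+o(1))\frac{e^{s/2}}{C_d\Psi(s)}\le\frac{\sqrt{15}}4+o(1).$$

To conclude, put $p=\mu(E)$ and $\eta(t)=-t\log t-(1-t)\log(1-t)$. Apply Jensen's inequality on $E$ and on its complement, where the integral of $\rho$ is at most 1. This gives

$$\int\log\rho\,d\mu\le p\log\int_E\rho\,d\mu+\eta(p).$$

Since $p\ge1-3\varepsilon$, it follows from (11) that

$$\limsup_{d\to\infty}\ \log\frac{\Gamma_d}{C_d}\le(1-3\varepsilon)\log\frac{\sqrt{15}}4+\eta(3\varepsilon).$$

Letting $\varepsilon\to0$ completes the proof. ∎

### Samples of a Given Size

In high dimension, a sample of realistic size is too small to imitate the uniform measure on a sphere. Let $\Gamma_{n,d}$ be the supremum of $L_B/L_P$ over data sets of size $n$ in $R^d$, and put

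$$T_{n,d}=\min_{1/2\le\alpha\le1}\ n^{1-1/(2\alpha)}\big(\alpha(2-\alpha)\big)^{-d/(4\alpha)}. \tag{12}$$

The two endpoints give $C_d$ and $\sqrt n$.

**Theorem 4:** For the Gaussian kernel and all $n,d\ge1$,

$$\tfrac15\,T_{n,d}\le\Gamma_{n,d}\le T_{n,d}.$$

The upper bound also holds for $L_M/L_P$.

**Proof:** Let $\mu$ be the empirical measure. Since $k\mu\ge1/n$ at the data, $\int d\mu/k\mu\le n$. Hölder's inequality gives

$$\int\frac a{k\mu}\,d\mu\le n^{1-1/(2\alpha)}\Big(\int\frac{a^{2\alpha}}{k\mu}\,d\mu\Big)^{1/(2\alpha)}.$$

By Lemma 1 and (6), the left side is at most $T_{n,d}$. The same holds for every translate of $a$. So every mixture $f$ satisfies $L(f)/L_P\le\int f/k\mu\,d\mu\le T_{n,d}$.

For the lower bound, let $0\le\tau\le1/2$ and put

$$s=\frac{d\,\tau}{1-\tau^2},\qquad \alpha=1-\tau,\qquad b(\tau)=e^{-\alpha s}(1-\tau^2)^{d/2}.$$

Note that $b(0)=1$. Choose $\tau=1/2$ if $b(1/2)\ge1/n$, and otherwise choose $\tau$ with $b(\tau)=1/n$. In both cases $b\ge1/n$, and Lemma 3 gives $e^{-s}\Psi(s)\le2b$.

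Take as data the origin and $n-1$ independent points with law $\sigma_{\sqrt s}$. Then $L_B\ge L(a)\ge e^{-s/2}$, while $L_P\le n^{-2}\sum_{i,j}K_{ij}$. The diagonal of $K$, together with the row and column of the origin, contributes at most $3n$ to this sum. Every other entry has mean $e^{-s}\Psi(s)$. So some realization has $L_P\le3/n+2b\le5b$, and for it

$$\frac{L_B}{L_P}\ge\frac{e^{-s/2}}{5b}=\frac15\,b^{-(1-1/(2\alpha))}(1-\tau^2)^{-d/(4\alpha)} .$$

Here $1-\tau^2=\alpha(2-\alpha)$. Also, either $b=1/n$ or the exponent of $b$ is zero. The right side is therefore at least $T_{n,d}/5$. ∎

In particular, the largest gain has order $(4/3)^{d/2}$ as soon as $n\ge e^{d/3}(4/3)^{d/2}$.

### A Numerical Comparison

For scalar data and the Gaussian kernel, $\Psi(s)=\cosh s$. Taking $\tanh s=1/2$ in (10) gives

$$1.1397<\frac{3^{3/4}}2\le\Lambda_1\le\Gamma_1\le\frac2{\sqrt3}<1.1548 .$$

So on the line, no choice of weights or centers raises the likelihood per observation by as much as 15.5 percent over the Parzen estimator of the same bandwidth.

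Micchelli and Olsen also use the kernel $(1+|x-y|^2)^{-2}$. On the line, this kernel and its square root have Fourier transforms $\frac\pi2(1+|\omega|)e^{-|\omega|}$ and $\pi e^{-|\omega|}$. The quotient $2/(1+|\omega|)$ is the transform of a finite positive measure, by Pólya's criterion. The Remark then gives

$$C(k)=2\int_0^\infty\frac{e^{-t}}{1+t}\,dt=1.1926\ldots$$

For the Sobolev kernel $e^{-|x-y|}$ on the line, the Remark applies with $\lambda=\frac12\delta_0+\frac38e^{-|x|/2}dx$ and gives $C(k)=5/4$.

Acoustic vectors have $d=39$, where Theorem 3 gives $264<\Lambda_{39}\le\Gamma_{39}<274$. For a typical sample size of $n=5000$, the choice $\alpha=3/4$ in (12) shows that the gain is less than 40.

All of these bounds concern the likelihood of the training sample, not that of new data. The exact values of $\Gamma_d$ and $\Lambda_d$ in a fixed dimension are not determined here.
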